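\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\co}{\operatorname{co}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}

\title{A Packing Characterization and a Sharp $\log\log$ Test\\
for Adversarial Bandit Learnability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hanneke and Wang (2026) showed that a function class $\F$ is learnable in the adversarial noisy bandit problem exactly when the generalized maximin volume of its convex hull is positive at every scale. The simplest reason for this volume to be small is a \emph{packing}: a large family in $\co(\F)$ whose sets of $\delta$-optimal arms are pairwise disjoint. We ask whether there is any other reason. Let $P(\delta)$ be the largest size of such a family. We prove that $\F$ is learnable if and only if it is learnable with full information and $P(\delta)$ is finite for every $\delta$. Packings therefore account for the entire difference in learnability between the two kinds of feedback. Without the full-information hypothesis, the answer depends on the growth of $P$. For upper semicontinuous rewards on a compact arm space, $\int_0^1\log\log(eP(\delta))\,d\delta<\infty$ implies learnability. This test is sharp: up to an integrable term, every divergent bound on the integrand is satisfied by some unlearnable class. Quantitatively, the inverse maximin volume of a learnable class is nearly linear in its packing number. The price is a change of scale that is logarithmic in the full-information sample complexity, and this logarithm is necessary.
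\end{abstract}

\noindent\textbf{Keywords:} Adversarial Bandits, Learnability, Maximin Volume, Packing Numbers

\section{Introduction}
\label{sec:intro}

In the adversarial bandit problem \citep{auer2002}, a learner competes with the best fixed arm while seeing only the rewards of the arms it plays. A standard way to show that such a problem is hard is to exhibit many reward functions of which no two share a good arm. To do well, the learner must then find out which of them it faces. This paper studies how much of the difficulty of bandit learning is captured by that argument.

We use the model of \citet{hw2026}. The learner knows a measurable space $\Pi$ of arms and a nonempty class $\F$ of measurable functions $\Pi\to[0,1]$. In round $t$ an adversary picks $f_t\in\F$, and the learner plays $\pi_t$ and sees a reward in $[0,1]$ with conditional mean $f_t(\pi_t)$. The class is \emph{learnable} if some algorithm guarantees $\E[\sup_{\pi}\sum_{t\le T}(f_t(\pi)-f_t(\pi_t))]=o(T)$ uniformly over adversaries. Let $\G=\co(\F)$ be the set of finite convex combinations of members of $\F$. For $g\in\G$ and $\alpha>0$, write
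\[
V(g)=\sup_{\pi}g(\pi),\qquad D_g(\pi)=V(g)-g(\pi),\qquad A_g^\alpha=\{\pi:D_g(\pi)\le\alpha\}.
\]
The generalized maximin volume \citep{hw2025} of the convex hull is
\[
\gamma_\alpha=\gamma_{\co(\F),\alpha}=\sup_{p\in\Delta(\Pi)}\ \inf_{g\in\G}\ p(A_g^\alpha).
\]
\citet{hw2026} proved that $\F$ is learnable, against oblivious or adaptive adversaries, if and only if $\gamma_\alpha>0$ for all $\alpha$. They compared $\gamma_\alpha$ with the size $|\mathcal H_\alpha|$ of a smallest \emph{hitting set}, a set of arms that meets every $A_g^\alpha$. The hardness argument above corresponds to the dual notion.

\begin{definition}[Packing number]
Functions $g_1,\dots,g_K\in\co(\F)$ form a \emph{$\delta$-packing} if the sets $A_{g_1}^\delta,\dots,A_{g_K}^\delta$ are pairwise disjoint. The \emph{packing number} $P(\delta)\in\{1,2,\dots,\infty\}$ is the supremum of the sizes of $\delta$-packings.
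\end{definition}

The function $P$ is nonincreasing, equals $1$ for $\delta\ge1$, and satisfies
\begin{equation}
\label{eq:chain}
P(\alpha)\ \le\ 1/\gamma_\alpha\ \le\ |\mathcal H_\alpha|.
\end{equation}
Hanneke and Wang established qualitative converses to the second inequality. To our knowledge, the first has not been examined. It raises the following question.

\begin{center}
\emph{Are large packings the only obstruction to adversarial bandit learnability?}
\end{center}

If the sets $A_g^\delta$ were metric balls, a maximal packing would give a hitting set at twice the radius. Near-optimal sets obey no triangle inequality, however, and for general set systems pairwise intersections say very little about fractional covers. The only structure available here is the convexity of $\G$.

Our first answer is that packings are the only obstruction \emph{caused by bandit feedback}. Write $f(p)=\E_{\pi\sim p}f(\pi)$. We call $\F$ \emph{learnable with full information} if for every $\eps>0$ there are $n\ge1$ and distributions $p_t=p_t(f_1,\dots,f_{t-1})$ such that
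\begin{equation}
\label{eq:full}
\sup_\pi\sum_{t=1}^nf_t(\pi)-\sum_{t=1}^nf_t(p_t)\le\eps n\qquad\text{for all }f_1,\dots,f_n\in\F.
\end{equation}
This is the usual requirement of sublinear regret when each $f_t$ is revealed after its round. In one direction, let $p_t$ be the law of $\pi_t$. In the other, restart every $n$ rounds.

\begin{theorem}[Packing characterization]
\label{thm:char}
On any arm space, the following are equivalent:
\begin{itemize}
\item $\F$ is learnable;
\item $\F$ is learnable with full information, and $P(\delta)<\infty$ for all $\delta\in(0,1)$.
\end{itemize}
\end{theorem}

Our second answer determines what packing numbers imply by themselves. Call $\F$ a \emph{compact class} if $\Pi$ is a compact Hausdorff space with its Borel sets and each $f\in\F$ is upper semicontinuous. No equicontinuity is required. The assumption excludes optimal arms that escape to infinity (Example~\ref{ex:threshold}). For compact classes, finiteness of $P$ is not enough, but a very mild growth condition is.

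\begin{theorem}[The $\log\log$ test]
\label{thm:test}
\leavevmode
\begin{enumerate}
\item[(i)] Every compact class with $\int_0^1\log\log(eP(\delta))\,d\delta<\infty$ is learnable.
\item[(ii)] Let $\psi:(0,1)\to[0,\infty)$ be nonincreasing with $\int_0^1\psi=\infty$. There is a compact class that is not learnable and satisfies
\[
\log\log(eP(\delta))\le\psi(\delta)+\log\log(e/\delta)+2\qquad\text{for all }\delta\in(0,1).
\]
It consists of countably many continuous linear functions on a compact convex set.
\end{enumerate}
\end{theorem}

The terms added to $\psi$ in (ii) are integrable. For instance, the bound $P(\delta)\le\exp\exp(\delta^{-0.99})$ for small $\delta$ forces learnability, while $P(\delta)\le\exp\exp(\delta^{-1})$ does not.

Our third answer reverses the first inequality of \eqref{eq:chain} quantitatively. The \emph{sample complexity} $m(\eps)$ is the least $m\ge1$ for which some map $B:\F^m\to\Delta(\Pi)$ has the following property. Whenever $f_1,\dots,f_m$ are i.i.d.\ from a finitely supported distribution on $\F$ with mean $g$,
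\[
\E\,g(B(f_1,\dots,f_m))\ge V(g)-\eps .
\]
If \eqref{eq:full} holds, then $m(\eps)\le n$, by the online-to-batch conversion $B=\frac1n\sum_tp_t$ \citep{ccg2004}.

\begin{theorem}[Packing versus volume]
\label{thm:quant}
Let $\F$ be learnable, $\alpha\in(0,1/3)$ and $\beta\in(0,1)$. Put $k=\lceil\log_2(2m(\alpha\beta/8)/\beta)\rceil$. Then
\[
P(3\alpha)\ \le\ \frac1{\gamma_{3\alpha}}\ \le\ 2\left(4P\Big(\frac{\alpha\beta}{8k}\Big)\right)^{1/(1-\beta)}.
\]
\end{theorem}

For a finite arm space, exponential weights \citep{fs1997} gives $m(\eps)=O(\eps^{-2}\log|\Pi|)$. For fixed $\alpha$ and $\beta$, the loss in scale is then only $O(\log\log|\Pi|)$. The factor $k$ cannot be replaced by anything of smaller order than $\log m$. When $m(\eps)$ is polynomial in $1/\eps$, Theorem~\ref{thm:quant} yields regret $\widetilde O(\inf_\delta\{\delta T+\sqrt{TP(\delta)}\})$ against oblivious adversaries (Corollary~\ref{cor:regret}).

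All the positive results start from one observation. Two independent draws from any distribution on $\G$ share a $\delta$-optimal arm with probability at least $1/P(\delta)$. Their midpoint lies in $\G$, so the same statement applies to midpoints, then to midpoints of midpoints, and so on. After $k$ steps, $2^k$ random functions have an arm that is good for most of them, with a probability that is at worst exponentially small in $2^k$. On the other hand, a \emph{fixed} arm is very unlikely to serve so many functions if the maximin volume is small. A full-information learner lets us compare these two estimates after finitely many steps. Without one we must take infinitely many steps, and the $\log\log$ integral decides whether their errors are summable.

The closest result in form to Theorem~\ref{thm:char} is due to \citet{raman2024}. They show that a multiclass hypothesis class is online learnable with bandit feedback exactly when its Littlestone dimension is finite and it uses boundedly many labels per instance. Distinct labels are automatically incompatible, so the difficulty addressed here does not arise in that setting. \citet{foster2022} identified the role of the convex hull in adversarial decision making. \citet{chen2024} study the inverse maximin volume under the name \emph{fractional covering number}, within a method designed to avoid the separation condition in Fano's inequality. Packings are the separated families of that classical method, and Theorem~\ref{thm:quant} bounds what is lost by using them for convex classes. \citet{brukhim2025} rule out dimensions of finite character for stochastic bandits. This is consistent with our results, since disjointness is a condition on all arms. Packing duality for norms \citep{amst2004} and the rounding of fractional covers by balls \citep{ahmw2026} concern metric structure, which we do not assume.

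Several ideas in the proofs are borrowed. The passage from many intersecting tuples to a popular point, followed by linear programming duality, is the scheme of the $(p,q)$-theorems of \citet{ak1992} and \citet{matousek2004}. Those theorems need intersections of $q$ sets, with $q$ exceeding a dimension. Our doubling argument is what makes pairs sufficient. Averaging functions that share a near-optimal arm is also the main step in the distribution cover theorem of \citet{hw2026}, and we use that theorem in Section~\ref{sec:general}.

Section~\ref{sec:examples} gives examples, and Section~\ref{sec:doubling} contains the doubling argument. Section~\ref{sec:compact} proves Theorem~\ref{thm:test}. Section~\ref{sec:general} proves Theorems~\ref{thm:char} and~\ref{thm:quant}, and Section~\ref{sec:conclusion} lists open problems. The known results that we use are stated in Appendix~\ref{sec:aux}. Logarithms are natural unless a base is shown.

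\section{Examples}
\label{sec:examples}

These examples relate $P$ to a familiar quantity and explain the hypotheses of our theorems.

\begin{example}[Lipschitz rewards]
\label{ex:lipschitz}
Let $\F$ be the $1$-Lipschitz functions $[0,1]^d\to[0,1]$. If maximizers of $g$ and $g'$ are within distance $\delta$, then either maximizer lies in $A_g^\delta\cap A_{g'}^\delta$. The maximizers of a $\delta$-packing are thus $\delta$-separated, and $P(\delta)=O(\delta^{-d})$.
\end{example}

\begin{example}[The convex hull is needed]
Let $\Pi$ be the subsets of $\mathbb N$ of size at most two, and let $f_a(\pi)=\mathbf 1\{a\in\pi\}$ for $a\in\mathbb N$. This class is learnable with full information. Indeed, run online gradient ascent \citep{zinkevich2003} from $0$ on $\{x\in[0,1]^{\mathbb N}:\sum_ax_a\le2\}\subset\ell_2$. Its iterates have finite support, so they are the marginals of distributions on $\Pi$. The class is not learnable, because $\sum_ap(A_{f_a}^\alpha)\le2$ for all $p$ and $\alpha<1$. Yet any two members of $\F$ have a common optimal arm. The packings promised by Theorem~\ref{thm:char} appear only in the convex hull, among the functions $(f_{2a}+f_{2a+1})/2$.
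\end{example}

\begin{example}[Escape to infinity]
\label{ex:threshold}
Let $\Pi=\mathbb N$ and $f_a(\pi)=\mathbf 1\{\pi\ge a\}$. Each member of $\G$ is maximized by all sufficiently large arms, so $P\equiv1$. However, $\gamma_\alpha=0$ for $\alpha<1$. Hence compactness cannot be dropped from Theorem~\ref{thm:test}(i). Returning the largest threshold in the sample gives $m(\eps)\le\lceil1/\eps\rceil$. So, on general arm spaces, finite sample complexity cannot replace \eqref{eq:full} in Theorem~\ref{thm:char}.
\end{example}

\begin{example}[Small volume without a packing]
\label{ex:ball}
Let $d\ge16$, $q=\frac12\log_2d$, $\Pi=\{x\in[0,1]^d:\|x\|_q\le1\}$, and $f_i(x)=x_i$ for $i\le d$. If $x$ and $y$ maximize two members of $\G$, define $z_i=((x_i^q+y_i^q)/2)^{1/q}$. Then $z\in\Pi$ and $z_i\ge(1-1/q)\max(x_i,y_i)$, so $z$ is $(1/q)$-optimal for both functions. On the other hand, no arm has more than $2^q=\sqrt d$ coordinates of size at least $1/2$. Therefore
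\[
P(2/\log_2d)=1,\qquad 1/\gamma_{1/2}\ge\sqrt d .
\]
Moreover, $m(\eps)\le\lceil d/\eps^2\rceil$. The gap of an empirical maximizer is at most the $\ell_1$ error of the empirical distribution on $\{1,\dots,d\}$, and this error has mean at most $\sqrt{d/m}$.
\end{example}

\section{From pairs to large tuples}
\label{sec:doubling}

For a tuple $\mathbf g=(g_1,\dots,g_n)\in\G^n$ with average $\bar g$, define
\[
J(\mathbf g)=\frac1n\sum_{i=1}^nV(g_i)-V(\bar g).
\]
Every arm $\pi$ satisfies
\begin{equation}
\label{eq:gap}
\frac1n\sum_{i=1}^nD_{g_i}(\pi)=J(\mathbf g)+D_{\bar g}(\pi).
\end{equation}
Thus $J(\mathbf g)$ is the infimum, over arms, of the average gap on the tuple. If $\mathbf g$ and $\mathbf g'$ have equal length and $\mathbf g\mathbf g'$ is their concatenation, expanding the definition gives
\begin{equation}
\label{eq:concat}
J(\mathbf g\mathbf g')=\tfrac12J(\mathbf g)+\tfrac12J(\mathbf g')+J(\bar g,\bar g').
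\end{equation}
The last term involves only a pair of functions, which is why packing numbers can control it.

\begin{lemma}[Doubling]
\label{lem:doubling}
Let $\mu$ be a finitely supported distribution on $\G$, and let $\delta_1,\dots,\delta_k>0$ satisfy $P(\delta_j)<\infty$. If $n=2^k$ and $\mathbf g\sim\mu^n$, then
\[
\Prob\big(J(\mathbf g)\le\delta_1+\dots+\delta_k\big)\ \ge\ \Big(\prod_{j=1}^kP(\delta_j)^{2^{-j}}\Big)^{-n}.
\]
\end{lemma}

\begin{proof}
Call a tuple of length $2^j$ \emph{good} if its $J$ is at most $\delta_1+\dots+\delta_j$. Let $\theta_j$ be the probability that $2^j$ independent draws from $\mu$ form a good tuple. A tuple of length one has $J=0$, so $\theta_0=1$.

Draw independent tuples $\mathbf g,\mathbf g'$ of length $2^{j-1}$, and condition on both being good. After this conditioning, $\bar g$ and $\bar g'$ are still independent and identically distributed. Their law has finite support, which lies in $\G$ by convexity. By Lemma~\ref{lem:ms}, the sets $A_{\bar g}^{\delta_j}$ and $A_{\bar g'}^{\delta_j}$ intersect with conditional probability at least $1/P(\delta_j)$. When they do, $J(\bar g,\bar g')\le\delta_j$ by \eqref{eq:gap}, and $\mathbf g\mathbf g'$ is good by \eqref{eq:concat}. Hence $\theta_j\ge\theta_{j-1}^2/P(\delta_j)$. Induction gives $\theta_k\ge\prod_{j\le k}P(\delta_j)^{-2^{k-j}}$.
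\end{proof}

We will use this lemma to bound the maximin volume with the order of play reversed. For a finitely supported distribution $\mu$ on $\G$, put
\[
u_\alpha(\mu)=\max_\pi\ \mu\{g:\pi\in A_g^\alpha\},\qquad\kappa_\alpha=\inf_\mu u_\alpha(\mu).
\]
The quantity $\kappa_\alpha$ is the intersection number, in the sense of \citet{kelley1959}, of the sets $A_g^\alpha$. For a compact class these sets are closed, so Lemma~\ref{lem:kelley} gives
\begin{equation}
\label{eq:compact}
\gamma_\alpha\ge\kappa_\alpha\qquad\text{for compact classes}.
\end{equation}
We also record a tail bound. Fix an arm $\pi$ and take at most $n$ independent draws $g_i$ from $\mu$. A union bound over index sets of size $\lceil(1-\beta)n\rceil$ shows that
\begin{equation}
\label{eq:tail}
\Prob\big(\pi\in A_{g_i}^\alpha\text{ for at least }(1-\beta)n\text{ indices }i\big)\le2^n\,u_\alpha(\mu)^{(1-\beta)n}.
\end{equation}

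\section{Learnability in compact arm spaces}
\label{sec:compact}

We begin with an inequality that holds for every class and has no dependence on a dimension. It bounds $\kappa_\alpha$ through a weighted geometric mean of packing numbers at a sequence of scales.

\begin{theorem}[Chaining]
\label{thm:chaining}
Let $\alpha,\beta\in(0,1)$, and let $\delta_1,\delta_2,\dots>0$ satisfy $\sum_j\delta_j<\alpha\beta$. If $Q=\prod_{j\ge1}P(\delta_j)^{2^{-j}}$ is finite, then
\[
\kappa_\alpha\ge(2Q)^{-1/(1-\beta)}.
\]
\end{theorem}

\begin{proof}
Fix $\mu$ with support of size $s$, and let $u=u_\alpha(\mu)$. Draw $\mathbf g\sim\mu^n$ with $n=2^k$. Lemma~\ref{lem:doubling} shows that $J(\mathbf g)<\alpha\beta$ with probability at least $Q^{-n}$. On this event some arm has average gap less than $\alpha\beta$. That arm lies in $A_{g_i}^\alpha$ for at least $(1-\beta)n$ indices.

Whether an arm $\pi$ has this last property depends on $\pi$ only through the set $\{g\in\operatorname{supp}\mu:\pi\in A_g^\alpha\}$. There are at most $2^s$ such sets. Applying \eqref{eq:tail} to one arm for each of them gives
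\[
Q^{-n}\le2^s\,2^n\,u^{(1-\beta)n}.
\]
Take $n$-th roots and let $k\to\infty$, with $\mu$ fixed. The factor $2^{s/n}$ tends to $1$, and we obtain $u^{1-\beta}\ge1/(2Q)$.
\end{proof}

The scales must be summable, and the logarithms of their packing numbers must be summable against $2^{-j}$. The integral condition allows us to meet both requirements.

\begin{proof}[Proof of Theorem~\ref{thm:test}(i)]
Let $\ell(\delta)=\log\log(eP(\delta))\ge0$. This function is nonincreasing and integrable on $(0,1)$, so $P$ is finite at every positive scale. Let $t_j$ be the length of the interval $\{\delta\in(0,1):\ell(\delta)>j/2\}$, and put $d_j=t_j+2^{-j}$. Then
\[
\sum_{j\ge1}d_j\le1+2\int_0^1\ell(\delta)\,d\delta<\infty,\qquad\log P(d_j)\le e^{j/2}.
\]
Given $\alpha\in(0,1)$, choose $k\ge1$ with $\sum_{j>k}d_j<\alpha/4$. Set $\delta_j=\alpha/(4k)$ for $j\le k$ and $\delta_j=d_j$ for $j>k$. Then $\sum_j\delta_j<\alpha/2$, and
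\[
\sum_{j\ge1}2^{-j}\log P(\delta_j)\le\log P\Big(\frac\alpha{4k}\Big)+\sum_{j>k}\Big(\frac{\sqrt e}2\Big)^j<\infty .
\]
Theorem~\ref{thm:chaining} with $\beta=1/2$ gives $\kappa_\alpha>0$. By \eqref{eq:compact}, $\gamma_\alpha>0$ for every $\alpha$, and Lemma~\ref{lem:hw}(a) shows that $\F$ is learnable.
\end{proof}

When packing numbers grow polynomially, chaining preserves the exponent.

\begin{corollary}
\label{cor:poly}
Suppose that a compact class has $P(\delta)\le(C/\delta)^d$ for all $\delta\in(0,1)$, where $C\ge1$ and $d>0$. Then
\[
1/\gamma_\alpha=O\big((\alpha^{-1}\log(e/\alpha))^d\big),
\]
and regret $\widetilde O(T^{(d+1)/(d+2)})$ is achievable against oblivious adversaries. The implied constants depend only on $C$ and $d$.
\end{corollary}

\begin{proof}
Take $\beta=1/(2\log(e/\alpha))\le1/2$ and $\delta_j=\alpha\beta2^{-j-1}$. Since $\sum_jj2^{-j}=2$, we have $2Q\le X:=2(8C/(\alpha\beta))^d$. Theorem~\ref{thm:chaining} and \eqref{eq:compact} give $1/\gamma_\alpha\le X^{1+2\beta}$. The quantity $2\beta\log X$ is bounded in terms of $C$ and $d$, so $1/\gamma_\alpha=O(X)$. For the regret, apply Lemma~\ref{lem:hw}(c) with $\alpha=T^{-1/(d+2)}$.
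\end{proof}

The regret exponent is already optimal for the class in Example~\ref{ex:lipschitz} \citep{ksu2019}. Corollary~\ref{cor:poly} obtains it without a metric on the arms.

\paragraph{Sharpness of the test}
In Example~\ref{ex:ball}, serving two functions with one arm costs a factor $2^{-1/q}$. We now nest this construction along an infinite tree, with exponents that increase with depth. The resulting arms form the positive part of a mixed-norm ball, and the merging step below is the standard $q$-convexity of such norms \citep{lt1979}.

Let $1\ge\eps_1\ge\eps_2\ge\dots>0$, and put $q_j=1/\eps_j$. Let $W$ be the set of finite binary words, including the empty word $\varnothing$. Define
\begin{equation}
\label{eq:tree}
\Pi=\Big\{x\in[0,1]^W:\ \|(x_{w0},x_{w1})\|_{q_{|w|+1}}\le x_w\text{ for all }w\in W\Big\},\qquad f_w(x)=x_w,
\end{equation}
and let $\F=\{f_w:w\in W\}$. The set $\Pi$ is convex and compact in the product topology. Each $f_w$ is linear and continuous.

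\begin{lemma}
\label{lem:tree-volume}
If $\sum_j\eps_j=\infty$, then the class \eqref{eq:tree} has $\gamma_\alpha=0$ for every $\alpha\in(0,1)$.
\end{lemma}

\begin{proof}
The indicator of the set of prefixes of $w$ belongs to $\Pi$, so $V(f_w)=1$. For $a,b\ge0$ and $q\ge1$, the power mean inequality gives $(a+b)/2\le2^{-1/q}\|(a,b)\|_q$. Applying it one level at a time shows that every $x\in\Pi$ satisfies
\[
2^{-k}\sum_{|w|=k}x_w\le2^{-(\eps_1+\dots+\eps_k)}.
\]
For any distribution $p$, some word $w$ of length $k$ therefore has $f_w(p)\le2^{-(\eps_1+\dots+\eps_k)}$. Markov's inequality gives $p(A_{f_w}^\alpha)\le f_w(p)/(1-\alpha)$. This bound tends to $0$ as $k\to\infty$.
\end{proof}

\begin{lemma}
\label{lem:tree-packing}
Let $\delta\in(0,1)$, and let $h\ge0$ be an integer with $\eps_{h+1}\le\delta/2$. Then the class \eqref{eq:tree} has
\[
P(\delta)\le\big\lceil2^{h+1}/\delta\big\rceil^{2^{h+1}}.
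\]
\end{lemma}

\begin{proof}
Put $\eta=\delta2^{-h-1}$ and $q=q_{h+1}$. Consider a family in $\G$ larger than the stated bound, and choose a maximizer of each member. There are fewer than $2^{h+1}$ words of length at most $h$. By the pigeonhole principle, two members $g,g'$ have maximizers $x,y$ with $|x_w-y_w|\le\eta$ whenever $|w|\le h$. We construct an arm that is $\delta$-optimal for both. Define
\[
z_w=\begin{cases}
x_w+\eta2^{h-|w|},&|w|\le h,\\[2pt]
\big((x_w^q+y_w^q)/2\big)^{1/q},&|w|>h.
\end{cases}
\]

We check that $z$ satisfies the norm constraint at each $w$. Write $r=q_{|w|+1}$. If $|w|<h$, the triangle inequality gives
\[
\|(z_{w0},z_{w1})\|_r\le\|(x_{w0},x_{w1})\|_r+2\eta2^{h-|w|-1}\le z_w .
\]
If $|w|\ge h$, then $r\ge q$. The triangle inequality in $\ell_{r/q}$ gives
\[
\|(z_{w0},z_{w1})\|_r^q
=\Big\|\tfrac12(x_{w0}^q,x_{w1}^q)+\tfrac12(y_{w0}^q,y_{w1}^q)\Big\|_{r/q}
\le\tfrac12x_w^q+\tfrac12y_w^q\le z_w^q .
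\]
The last step is an equality when $|w|>h$. When $|w|=h$, it holds because $z_w\ge\max(x_w,y_w)$.

These constraints imply that every coordinate of $z$ is at most $z_\varnothing\le1+\delta/2$. Hence $z'=z/(1+\delta/2)$ belongs to $\Pi$. For every $w$ we have $z_w\ge2^{-1/q}\max(x_w,y_w)$, and $2^{-1/q}\ge1-\eps_{h+1}\ge1-\delta/2$. Consequently,
\[
z'_w\ge\frac{1-\delta/2}{1+\delta/2}\max(x_w,y_w)\ge(1-\delta)\max(x_w,y_w).
\]
Both $g$ and $g'$ are convex combinations of coordinates. Thus $g(z')\ge(1-\delta)V(g)\ge V(g)-\delta$, and likewise for $g'$. The family is therefore not a $\delta$-packing.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}(ii)]
Define $\eps_j=\frac12\sup\{\delta\in(0,1):\psi(\delta)\ge2j\}$. The function $\psi$ is unbounded, so these numbers lie in $(0,1/2]$. They are nonincreasing, and
\[
\sum_{j\ge1}\eps_j=\frac12\int_0^1\lfloor\psi(\delta)/2\rfloor\,d\delta=\infty .
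\]
By Lemmas~\ref{lem:tree-volume} and~\ref{lem:hw}(a), the class \eqref{eq:tree} is not learnable.

Fix $\delta\in(0,1)$ and let $h=\lfloor\psi(\delta)/2\rfloor$. Since $\psi(\delta)<2(h+1)$, monotonicity of $\psi$ gives $\eps_{h+1}\le\delta/2$. Lemma~\ref{lem:tree-packing} now yields
\[
\log(eP(\delta))\le1+2^{h+1}\log(2^{h+2}/\delta)\le\big(1+(h+2)2^{h+1}\big)\log(e/\delta)\le5\cdot4^h\log(e/\delta).
\]
Take logarithms, and use $h\log4\le2h\le\psi(\delta)$ and $\log5\le2$.
\end{proof}

\section{Learnability in general arm spaces}
\label{sec:general}

Theorem~\ref{thm:chaining} lets the length of the tuple tend to infinity in order to absorb a union bound over arms. A full-information learner makes that union bound unnecessary. It produces a good arm from a small part of the tuple, and the rest of the tuple is independent of that arm. This is the reasoning behind sample compression bounds \citep{lw1986}.

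\begin{lemma}
\label{lem:compression}
Let $\alpha,\beta\in(0,1)$ and $\eps=\alpha\beta/8$. Suppose that $m=m(\eps)$ is finite, and put $k=\lceil\log_2(2m/\beta)\rceil$. If $P(\eps/k)<\infty$, then
\[
\kappa_\alpha\ge\big(4P(\eps/k)\big)^{-1/(1-\beta)}.
\]
\end{lemma}

\begin{proof}
Let $B$ be a map attaining $m(\eps)$. Fix a finitely supported $\mu$ on $\G$, and let $u=u_\alpha(\mu)$. For each $g$ in its support, fix a finitely supported distribution $\lambda_g$ on $\F$ with mean $g$. Put $n=2^k$, so that $m\le\beta n/2$.

Draw $\mathbf g\sim\mu^n$. Independently, draw i.i.d.\ uniform indices $i_1,\dots,i_m\in\{1,\dots,n\}$, and let $I=\{i_1,\dots,i_m\}$. Given these variables, draw $f_t\sim\lambda_{g_{i_t}}$ independently for $t\le m$. Finally, draw $\hat\pi\sim B(f_1,\dots,f_m)$. Let $E$ be the event that $\hat\pi\in A_{g_i}^\alpha$ for at least $(1-\beta)n$ indices $i\notin I$.

Conditionally on the indices, on $(g_i)_{i\in I}$ and on $\hat\pi$, the functions $(g_i)_{i\notin I}$ are i.i.d.\ with law $\mu$. By \eqref{eq:tail},
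\[
\Prob(E)\le2^nu^{(1-\beta)n}.
\]

For a lower bound, apply Lemma~\ref{lem:doubling} with every $\delta_j$ equal to $\eps/k$. It shows that $J(\mathbf g)\le\eps$ with probability at least $P(\eps/k)^{-n}$. Condition on any such value of $\mathbf g$. The functions $f_1,\dots,f_m$ are then i.i.d.\ with mean $\bar g$, so $D_{\bar g}(\hat\pi)$ has conditional mean at most $\eps$. By \eqref{eq:gap} and Markov's inequality, with conditional probability at least $1/2$,
\[
\frac1n\sum_{i=1}^nD_{g_i}(\hat\pi)\le4\eps=\frac{\alpha\beta}2 .
\]
In that case $\hat\pi\notin A_{g_i}^\alpha$ for at most $\beta n/2$ indices. Since $|I|\le\beta n/2$, the event $E$ occurs. Combining the two estimates gives
\[
\tfrac12P(\eps/k)^{-n}\le2^nu^{(1-\beta)n}.
\]
Taking $n$-th roots, we obtain $u^{1-\beta}\ge1/(4P(\eps/k))$.
\end{proof}

It remains to pass from $\kappa$ to $\gamma$. Inequality \eqref{eq:compact} can fail without compactness: Example~\ref{ex:threshold} has $\kappa_\alpha=1$ and $\gamma_\alpha=0$. We therefore add limit arms to $\Pi$, and use the online guarantee \eqref{eq:full} to replace distributions on these arms by distributions on $\Pi$.

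\begin{lemma}
\label{lem:transfer}
Suppose that $\F$ is learnable with full information and that $\kappa_\alpha>0$ for all $\alpha\in(0,1)$. Then $\gamma_{3\alpha}\ge\kappa_\alpha/2$ for all $\alpha\in(0,1/3)$.
\end{lemma}

\begin{proof}
Fix $\alpha$ and let $\eps=\alpha/6$.

\emph{Step 1: a finite cover on a compactification.}
Map each $\pi\in\Pi$ to $(f(\pi))_{f\in\F}$, and let $\widetilde\Pi$ be the closure of the image in $[0,1]^\F$. This is a compact Hausdorff space. Each $g\in\G$ has a unique continuous extension $\tilde g$ to $\widetilde\Pi$. Extension respects convex combinations, and $\max\tilde g=V(g)$.

For every $a\in(0,1)$, the closed set $\{\tilde g\ge V(g)-a\}$ contains the image of $A_g^a$. By Lemma~\ref{lem:kelley}, the extended class has maximin volume at least $\kappa_a>0$ at scale $a$. Lemma~\ref{lem:hw}(b), with both parameters equal to $\eps$, gives distributions $\tilde p_1,\dots,\tilde p_N$ on $\widetilde\Pi$ such that
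\[
\max_{i\le N}\tilde g(\tilde p_i)\ge V(g)-2\eps\qquad\text{for all }g\in\G .
\]

\emph{Step 2: returning to $\Pi$.}
We claim that for each distribution $\tilde p$ on $\widetilde\Pi$, some $p\in\Delta(\Pi)$ satisfies
\begin{equation}
\label{eq:dominate}
f(p)\ge\tilde f(\tilde p)-\eps\qquad\text{for all }f\in\F .
\end{equation}
Suppose not, and take a strategy satisfying \eqref{eq:full}. Its distribution $p_t$ is determined by $f_1,\dots,f_{t-1}$. We can therefore choose $f_1,\dots,f_n$ successively so that $f_t(p_t)<\tilde f_t(\tilde p)-\eps$. Then
\[
\sup_\pi\sum_{t=1}^nf_t(\pi)=\max_{\widetilde\Pi}\sum_{t=1}^n\tilde f_t\ge\sum_{t=1}^n\tilde f_t(\tilde p)>\sum_{t=1}^nf_t(p_t)+\eps n,
\]
which contradicts \eqref{eq:full}. This proves the claim. By linearity, \eqref{eq:dominate} extends from $\F$ to $\G$. Applying it to each $\tilde p_i$ gives $p_1,\dots,p_N\in\Delta(\Pi)$ with
\begin{equation}
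\label{eq:cover}
\max_{i\le N}g(p_i)\ge V(g)-\alpha/2\qquad\text{for all }g\in\G .
\end{equation}

\emph{Step 3: removing the dependence on $N$.}
For $w$ in the probability simplex $\Delta_N$, let $p_w=\sum_iw_ip_i$. Fix an arm $\pi$. By \eqref{eq:cover}, the convex set
\[
\big\{\big(g(p_i)-g(\pi)+\alpha/2\big)_{i\le N}:g\in\G\big\}\subset\mathbb R^N
\]
is disjoint from the open negative orthant. A separating hyperplane gives $w(\pi)\in\Delta_N$ such that $g(p_{w(\pi)})\ge g(\pi)-\alpha/2$ for all $g\in\G$. Hence the closed set
\[
C_g=\{w\in\Delta_N:g(p_w)\ge V(g)-3\alpha/2\}
\]
contains $w(\pi)$ whenever $\pi\in A_g^\alpha$. Lemma~\ref{lem:kelley} then provides a distribution $\rho$ on $\Delta_N$ with $\rho(C_g)\ge\kappa_\alpha$ for every $g$. For $w\in C_g$, Markov's inequality gives $p_w(A_g^{3\alpha})\ge1/2$. The mixture $p=\int p_w\,d\rho(w)$ therefore satisfies $p(A_g^{3\alpha})\ge\kappa_\alpha/2$ for all $g\in\G$.
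\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:char} and~\ref{thm:quant}]
Suppose that $\F$ is learnable. A learner with full information can simulate a bandit algorithm, so $\F$ is learnable with full information. Lemma~\ref{lem:hw}(a) and \eqref{eq:chain} show that every packing number is finite.

Conversely, suppose that $\F$ is learnable with full information and has finite packing numbers. Then $m(\eps)<\infty$ for every $\eps$, so Lemma~\ref{lem:compression} gives $\kappa_\alpha>0$ for every $\alpha$. By Lemma~\ref{lem:transfer}, for $\alpha<1/3$,
\[
\gamma_{3\alpha}\ge\frac{\kappa_\alpha}2\ge\frac12\left(4P\Big(\frac{\alpha\beta}{8k}\Big)\right)^{-1/(1-\beta)}>0 .
\]
Lemma~\ref{lem:hw}(a) now implies learnability against both oblivious and adaptive adversaries. This proves Theorem~\ref{thm:char}. By the first paragraph, the displayed bound applies to every learnable class. Together with \eqref{eq:chain}, it proves Theorem~\ref{thm:quant}.
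\end{proof}

For compact classes, \eqref{eq:compact} takes the place of Lemma~\ref{lem:transfer}, and only the sample complexity is needed. Finite packing numbers then erase the difference between learning from fully observed i.i.d.\ functions and learning from bandit feedback against an adaptive adversary.

\begin{corollary}
For a compact class with $P(\delta)<\infty$ for all $\delta>0$, the following are equivalent:
\begin{itemize}
\item $m(\eps)<\infty$ for every $\eps>0$;
\item $\F$ is learnable with full information;
\item $\F$ is learnable with bandit feedback against adaptive adversaries.
\end{itemize}
\end{corollary}

In particular, the $\log\log$ test is sharp for all three notions of learning.

\paragraph{Quantitative bound}
Theorem~\ref{thm:quant} shows that a learnable class can be played almost as well as a bandit with $P(\delta)$ arms and approximation error $\delta$.

\begin{corollary}
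\label{cor:regret}
There is a universal constant $C$ such that, for every learnable class, every $\delta\in(0,1)$ and every $T\ge8$, some algorithm has regret at most
\[
C\log T\,\Big(\delta T\log\big(m(\delta)\log T\big)+\sqrt{TP(\delta)}\Big)
\]
against oblivious adversaries.
\end{corollary}

\begin{proof}
Let $\beta=1/\log T\le1/2$, $k_0=\lceil\log_2(2m(\delta)/\beta)\rceil$ and $\alpha=8k_0\delta/\beta$. Regret never exceeds $T$, so we may assume that $\alpha<1/3$ and $P(\delta)\le T$. Since $\alpha\beta/8=k_0\delta\ge\delta$, the integer $k$ in Theorem~\ref{thm:quant} is at most $k_0$. Thus $\alpha\beta/(8k)\ge\delta$, and
\[
1/\gamma_{3\alpha}\le2(4P(\delta))^{1+2\beta}\le8P(\delta)(4T)^{2/\log T}=O(P(\delta)).
\]
Apply Lemma~\ref{lem:hw}(c) at scale $3\alpha$.
\end{proof}

\paragraph{Remarks on the loss of scale in Theorem~\ref{thm:quant}}
Take $\alpha=1/6$ and $\beta=1/2$ in Example~\ref{ex:ball}. There $m(\alpha\beta/8)=O(d)$, so the theorem bounds $1/\gamma_{1/2}$ using a packing number at scale $\Omega(1/\log d)$. At scale $2/\log_2d$, the packing number is $1$, although $1/\gamma_{1/2}\ge\sqrt d$. Hence $k$ cannot be replaced by a function of $m$ that is $o(\log m)$. This remains true if we allow an arbitrary function of the packing number on the right-hand side.

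\section{Conclusion and Open Problems}
\label{sec:conclusion}

We have determined when pairwise incompatible reward functions explain the failure of adversarial bandit learning. They always do for classes that are learnable with full information. For compact classes in general, finite packing numbers can coexist with unlearnability, and the $\log\log$ integral marks the growth rate at which this becomes possible.

Two questions remain open.
\begin{itemize}
\item Theorem~\ref{thm:quant} approaches the exponent $1$ at the cost of a factor $\beta$ in the scale. Does a bound linear in the packing number hold with only a logarithmic loss of scale? A related question is whether the logarithm in the volume bound of Corollary~\ref{cor:poly} can be removed.
\item Our exploration distribution is obtained from minimax arguments. For which classes can it be sampled efficiently, given a full-information learner and an optimization oracle?
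\end{itemize}

\appendix

\section{Auxiliary Lemmas}
\label{sec:aux}

\begin{lemma}[\citealp{hw2026}]
\label{lem:hw}
Let $\F$ be any class of measurable functions $\Pi\to[0,1]$.
\begin{enumerate}
\item[(a)] Learnability against oblivious adversaries and learnability against adaptive adversaries are each equivalent to $\gamma_\alpha>0$ for all $\alpha\in(0,1)$.
\item[(b)] Suppose that $\gamma_\alpha>0$ for all $\alpha\in(0,1)$. Then for all $\alpha,\beta\in(0,1)$ there are finitely many distributions $p_1,\dots,p_N$ such that $\max_ip_i(A_g^\alpha)\ge1-\beta$ for every $g\in\co(\F)$.
\item[(c)] If $\gamma_\alpha>0$ and $T\ge3$, some algorithm has regret at most
\[
\alpha T+O\Big(\sqrt{(T/\gamma_\alpha)\,\log T\,\log\big((2\log T)/\gamma_\alpha\big)}\Big)
\]
against oblivious adversaries, with a universal implied constant.
\end{enumerate}
\end{lemma}

The next two lemmas are classical. We include short proofs in the forms that we need.

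\begin{lemma}[\citealp{ms1965}]
\label{lem:ms}
If $g,g'$ are independent draws from a finitely supported distribution $\nu$ on $\G$, then $\Prob(A_g^\delta\cap A_{g'}^\delta\ne\emptyset)\ge1/P(\delta)$ for every $\delta>0$.
\end{lemma}

\begin{proof}
For $g$ in the support of $\nu$, let $N(g)$ be the set of support points $g'$ with $A_g^\delta\cap A_{g'}^\delta\ne\emptyset$. Since $\delta>0$, we have $g\in N(g)$. Give each support point $g$ an independent exponential clock of rate $\nu(g)$. Select $g$ if its clock is the first to ring in $N(g)$. The selected points form a $\delta$-packing, and $g$ is selected with probability $\nu(g)/\nu(N(g))$. By Jensen's inequality,
\[
P(\delta)\ge\E_{g\sim\nu}\frac1{\nu(N(g))}\ge\frac1{\E_{g\sim\nu}\,\nu(N(g))}.
\]
The last denominator is the probability in the statement.
\end{proof}

\begin{lemma}[\citealp{kelley1959}]
\label{lem:kelley}
Let $(C_g)_{g\in\G}$ be closed subsets of a nonempty compact Hausdorff space $X$. Suppose that for every finitely supported distribution $\mu$ on $\G$, some $x\in X$ has $\mu\{g:x\in C_g\}\ge\kappa$. Then some Radon probability measure $\rho$ on $X$ has $\rho(C_g)\ge\kappa$ for all $g\in\G$.
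\end{lemma}

\begin{proof}
The Radon probability measures on $X$ form a weak$^*$ compact set. Since $C_g$ is closed, the subset $M_g=\{\rho:\rho(C_g)\ge\kappa\}$ is weak$^*$ closed. Given $g_1,\dots,g_s$, the points of $X$ have finitely many membership patterns in $C_{g_1},\dots,C_{g_s}$. The minimax theorem for the resulting finite game gives a finitely supported measure in $M_{g_1}\cap\dots\cap M_{g_s}$. By compactness, the intersection of all the sets $M_g$ is nonempty.
\end{proof}

\end{document}
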